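# Sequential Rehearsal in Matching Pursuit: Cyclic Backfitting Can Fail, Random Backfitting Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching pursuit, also known as $L_2$-boosting, builds a linear model one atom at a time. Its worst-case error on the convex hull of the dictionary decays like $n^{-0.182}$, whereas refitting all selected atoms jointly gives the optimal $n^{-1/2}$. Backfitting is the classical compromise: after each addition, it refits the stored atoms one by one for a few sweeps. We determine whether this closes the gap by treating backfitting as sequential rehearsal, in the sense of Deng et al. (2025). The answer depends on the order of rehearsal.

With any fixed number of oldest-to-newest sweeps, the algorithm can fail to converge, and its worst-case error on the convex hull is $\Omega(\log^{-5}n)$. It is thus worse than no backfitting at all. With one sweep's worth of uniformly random refits, the rate is optimal up to a factor $\sqrt{\log n}$. Favoring old atoms removes this factor with only $O(n^\eta)$ refits per atom, for any $\eta>0$. Random rehearsal also recovers the faster entropy rates of joint refitting in a range that includes ReLU networks, and its basic guarantee extends to smooth convex losses.

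## 1. Introduction

Projection pursuit (Friedman & Stuetzle, 1981), matching pursuit (Mallat & Zhang, 1993) and $L_2$-boosting (Bühlmann, 2006) share one step: find the atom most correlated with the residual, and fit it. Each new fit disturbs the earlier ones. For targets in the convex hull of the dictionary, this limits the worst-case rate to $n^{-0.182\ldots}$ (Klusowski & Siegel, 2023). The orthogonal greedy algorithm refits all selected atoms jointly and attains the optimal $n^{-1/2}$ (DeVore & Temlyakov, 1996).

Friedman and Stuetzle already proposed a simpler correction, **backfitting**, which revisits the earlier terms one at a time. Two viewpoints suggest different outcomes for it. 1) *From the viewpoint of optimization.* Every refit lowers the loss, and infinitely many sweeps reproduce the joint fit. A few sweeps should then land between the two classical algorithms. 2) *From the viewpoint of continual learning.* Each atom is a task, namely keeping the residual orthogonal to that atom. Deng et al. (2025) showed that revisiting tasks one by one is a different operation from fitting them together, and can be better or worse. This leads to the following question.

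*Question: Does matching pursuit with a limited amount of backfitting converge for every dictionary, and can it attain the rates of joint refitting?*

To our knowledge, both parts have been open. Following Deng et al., we analyze the sequence of individual fits directly, without assuming that it approximates the joint fit. The paper makes three contributions.

(1) We show that cyclic backfitting can destroy convergence. For every fixed number of sweeps, there is a dictionary and a target on which the residual never falls below $1/2$. On the convex hull of that dictionary, no polynomial rate holds.

(2) We show that random backfitting satisfies the oracle inequality of the orthogonal greedy algorithm, up to a constant factor in the rate term. Asymptotically, it needs far less than one sweep per atom. It never rescales the model and needs no knowledge of the target's norm.

(3) We extend the positive result to rates faster than $n^{-1/2}$ for dictionaries of small entropy, and to gradient boosting with smooth convex losses.

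## 2. Related Work

**Algorithms that revisit atoms.** Besides backfitting, these include cyclic matching pursuit (Christensen & Jensen, 2007), gradient pursuit (Blumensath & Davies, 2008) and blended matching pursuit (Combettes & Pokutta, 2019). Cyclic matching pursuit may also replace stored atoms, whereas we refit only their coefficients. Backfitting a *fixed* finite set of terms converges (Halperin, 1962; Buja et al., 1989), at a speed that depends on their conditioning. That theory does not cover a set that grows after every few sweeps.

**Theoretical studies of greedy algorithms.** Jones (1987) proved that plain matching pursuit always converges. The exponent $0.182\ldots$ is due to Sil'nichenko (2004), and Klusowski & Siegel (2023) proved it sharp. Shrinkage improves the known exponent but leaves it below $1/2$ (Nelson & Temlyakov, 2013). For joint refitting, Barron et al. (2008) proved an oracle inequality, and Siegel & Xu (2022) proved faster rates under an entropy condition.

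The rate $n^{-1/2}$ is also attained by methods that rescale the whole model (Barron et al., 2008; Petrova, 2016). The closest positive result to ours is the recursive greedy algorithm of Livshits (2006), a specially designed adaptive expansion whose rate is optimal in the power scale. Our rehearsal schedules do not depend on the data, and our bounds include the exact order, the oracle inequality and the entropy rates.

**Theoretical studies of sequential projections.** Deng et al. (2025) compared sequential and concurrent rehearsal for Gaussian regression tasks. Evron et al. (2022) used slowly rotating subspaces to produce forgetting, and Sun & Ye (2021) separated cyclic from random coordinate descent by a polynomial factor. Our counterexample borrows from Paszkiewicz (2012) and Kopecká & Müller (2014) the idea of moving an iterate along an orthonormal sequence with summable loss. They may choose the order of projections freely, while here both the greedy rule and the sweep order are imposed. The rotation we use is the geometric phase of Pancharatnam (1956).

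Our upper bounds use the weighted coefficient norm familiar from randomized coordinate descent (Nesterov, 2012), the geometric stopping trick of Lei & Jordan (2017), and the volume argument of Li & Siegel (2024).

## 3. Problem Setting

**Data model.** Let $H$ be a real Hilbert space. A dictionary $\mathcal D\subset H$ is a set of atoms of norm at most one whose span is dense. Given a target $f\in H$, the learner maintains a model $F$, initially zero, with residual $r=f-F$. Define
$$\|h\|_1=\inf\{B>0:\ h\in B\,\overline{\mathrm{conv}}(\pm\mathcal D)\}.$$
Then $\|h\|\le\|h\|_1$ and $|\langle h,r\rangle|\le\|h\|_1\sup_{g\in\mathcal D}|\langle g,r\rangle|$. As is customary, we assume that this supremum is attained. Ties are broken by any fixed rule.

**Memory.** After $n$ rounds, the memory is the list $g_1,\dots,g_n$ of selected atoms, and $F=\sum_{j\le n}\xi_jg_j$. An atom selected twice is listed twice. To *refit* $g_j$ is to add $\langle g_j,r\rangle$ to $\xi_j$. This lowers $\|r\|^2$ by at least $\langle g_j,r\rangle^2$. For a unit atom it is exact line search, and it projects $r$ onto $g_j^\perp$.

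**Performance metrics.** Let $F_n$ and $r_n$ be the model and residual after round $n$. We study convergence of $r_n$ to zero and the excess error $\|r_n\|^2-\|f-h\|^2$ relative to a comparator $h$.

No method can beat order $1/n$ in squared error over all dictionaries and all targets with $\|f\|_1\le1$. Indeed, if the dictionary is orthonormal and $f$ is the average of $2n$ atoms, every $n$-term model has squared error at least $1/(4n)$.

## 4. Sequential Rehearsal vs. Concurrent Rehearsal

Round $n$ begins with a *greedy step*: select $g_n\in\arg\max_{g\in\mathcal D}|\langle g,r_{n-1}\rangle|$, append it to the memory with coefficient zero, and refit it. Plain matching pursuit ends the round here. The other methods continue with rehearsal.

**Concurrent rehearsal.** Project the residual onto $\bigcap_{j\le n}g_j^\perp$. This is the orthogonal greedy algorithm. It satisfies (Barron et al., 2008)
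$$\|r_N\|^2\le\|f-h\|^2+4\|h\|_1^2/N\qquad\text{for every }h.\tag{1}$$

**Cyclic sequential rehearsal.** Perform $q$ sweeps, each of which refits $g_1,\dots,g_n$ in this order. This is ordinary backfitting, and it follows the oldest-to-newest order of Deng et al.

**Random sequential rehearsal.** Fix weights $w_1\ge w_2\ge\dots>0$ and budgets $m_n>0$. Perform $M_n$ refits, each time drawing $j\le n$ independently with probability proportional to $w_j$. We allow two choices of length:

- *Fixed length:* $M_n=m_n$, an integer.
- *Geometric length:* $M_n$ is an independent geometric variable on $\{0,1,\dots\}$ with mean $m_n$.

We write $\lambda_n=m_n/\sum_{j\le n}w_j$, so that atom $j$ is rehearsed $\lambda_nw_j$ times on average in round $n$.

## 5. Main Results

We first treat the cyclic order and then compare it with the random order.

### 5.1 Failure of Cyclic Rehearsal

**Theorem 5.1.** *For every integer $q\ge1$, there is a countable dictionary of unit vectors on which cyclic rehearsal with $q$ sweeps has the following properties.*

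*(a) For some $f\in H$, we have $\|r_n\|\ge1/2$ for all $n$.*

*(b) There is $c_q>0$ such that, for every $n\ge2$, some target with $\|f\|_1\le1$ has $\|r_n\|\ge c_q/\log^5n$.*

*In these runs, each greedy maximizer is unique and no atom is selected twice.*

By part (a), Jones's convergence theorem does not survive backfitting. By part (b), backfitting also loses the polynomial rate of plain matching pursuit. For each $n$, the instance in (b) can be restricted to $O(n\log^2n)$ atoms and dimensions.

**Outline of Proof of Theorem 5.1.** Refitting a closed loop of nearly parallel atoms rotates the residual in a chosen plane. When the loop is finely divided, the loss of norm is much smaller than the angle of rotation. Stage $k$ stores many such loops, followed by equally many loops of the opposite orientation. The sweeps made in the meantime turn the residual from $e_k$ to $e_{k+1}$ at a cost of $O(k^{-2})$.

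To make the greedy rule store these loops, we encode each loop vector by three atoms, which are selected consecutively. The full proof is in Appendix B.

### 5.2 Optimality of Random Rehearsal

**Theorem 5.2.** *Let $\Lambda_1>0$ and $\Lambda_n=\Lambda_1+\sum_{k<n}\lambda_k$. Suppose that $w_{n+1}\Lambda_n\ge2$ for all $n\ge1$. With either choice of length, for every dictionary, target $f$, comparator $h$ and $N\ge1$,*
$$\mathbb E\|r_N\|^2-\|f-h\|^2\le\frac{\|h\|_1^2}{\Lambda_N}\Big(2\Lambda_1+6\sum_{n<N}\frac{\lambda_n^2}{\Lambda_n}\Big).\tag{2}$$

**Corollary 5.3.** *Write $B=\|h\|_1$.*

*(a) If $w_j=1$ and $m_n=n$, the expected excess error is at most $(4+6\log N)B^2/N$.*

*(b) Let $0\le\eta\le1$, $w_j=j^{-1-\eta}$ and $m_n=\lceil32n^\eta\sum_{j\le n}w_j\rceil$. For $\eta>0$, we have $m_n=O(n^\eta/\eta)$ and*
$$\mathbb E\|r_N\|^2\le\|f-h\|^2+\frac{111B^2}{\eta N}.$$
*For $\eta=0$, we have $m_n=O(1+\log n)$, and the same bound holds with $1+\log N$ in place of $1/\eta$.*

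*In all these cases, $r_n\to0$ almost surely for every $f\in H$.*

Schedule (a) with fixed length performs exactly as many refits as one cyclic sweep. Changing only which atoms are refitted, and in what order, thus replaces nonconvergence by a nearly optimal rate. Schedule (b) with $\eta>0$ matches (1) up to a constant.

**Outline of Proof of Theorem 5.2.** The proof of (1) uses the identity $\langle F,r\rangle=0$, which sequential rehearsal does not enforce. However, the first-order drift of $\sum_j\xi_j^2/w_j$ under a random refit is a positive multiple of $\langle F,r\rangle$. This sum is nonnegative, so $\langle F,r\rangle$ cannot stay substantially negative over time. This averaged substitute for orthogonality suffices, whatever the conditioning of the stored atoms. The full proof is in Appendix C.

Joint refitting is faster still on dictionaries of small entropy. Random rehearsal inherits this improvement.

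**Theorem 5.4.** *Let $0<\alpha<1/2$. Suppose that, for every $l\ge1$, the set $\mathrm{conv}(\pm\mathcal D)$ can be covered by $2^l$ balls of radius $A\,l^{-1/2-\alpha}$. Use geometric lengths with $w_j=1$ and $m_n=n^{1+\kappa}$, where $\kappa>2\alpha$. Then*
$$\mathbb E\|r_N\|^2\le\|f-h\|^2+C(A,\alpha,\kappa)\,\|h\|_1^2\,N^{-1-2\alpha}.$$

This is the rate that Siegel & Xu (2022) proved for joint refitting. For ReLU atoms on the unit ball of $\mathbb R^d$, the entropy condition holds with $\alpha=3/(2d)$ (Siegel & Xu, 2024), so the theorem applies when $d\ge4$. We know of no earlier guarantee of this kind for a method that uses a prescribed number of one-dimensional updates. The proof is in Appendix D.

## 6. Implications for Gradient Boosting

The geometric version is not tied to the squared loss. Let $\mathcal L:H\to\mathbb R$ be convex, differentiable and bounded below. Suppose it is scaled so that
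$$\mathcal L(F+\delta g)\le\mathcal L(F)+\delta\langle\nabla\mathcal L(F),g\rangle+\delta^2\qquad(F\in H,\ g\in\mathcal D,\ \delta\in\mathbb R).\tag{3}$$
Run the algorithm of Section 4 with the pseudo-residual $r=-\frac12\nabla\mathcal L(F)$. The choice $\mathcal L(F)=\|f-F\|^2$ recovers the earlier setting.

**Theorem 6.1.** *With geometric lengths, the bounds in Theorem 5.2 and Corollary 5.3(a)–(b) hold for $\mathbb E\,\mathcal L(F_N)-\mathcal L(h)$.*

For weak hypotheses with values in $[-1,1]$, condition (3) covers eight times the average logistic loss. It also covers twice the logarithm of AdaBoost's exponential loss, where a refit adds a hypothesis's current edge to its coefficient.

In both cases, $O(\|h\|_1^2/\varepsilon)$ calls to an exact weak learner give expected excess loss $\varepsilon$. Mukherjee et al. (2013) obtained this order for a variant of AdaBoost that rescales the ensemble. Here it comes from reusing old hypotheses at random.

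## 7. Conclusion

Whether backfitting helps matching pursuit depends on the order of rehearsal. A fixed number of cyclic sweeps can prevent convergence, while random refits attain the rates of joint refitting.

Some refinements remain open. We do not know whether the logarithm in Corollary 5.3(a) is necessary, or whether Theorem 5.4 extends to $\alpha\ge1/2$. We also have not analyzed variants that replace stored atoms during a sweep.

# Supplementary Materials

## A. Supporting Lemmas

The first two lemmas are used for the counterexample, and the last two for the upper bounds.

**Lemma A.1 (A loop).** *Let $m\ge3$ and $0<\theta\le1/10$. There is a list of $2m$ unit vectors in $\mathbb C^2\cong\mathbb R^4$, each of the form $(\chi,\varsigma)/\sqrt{1+|\chi|^2}$ with $|\chi|\le2\theta$ and $\varsigma\in\{1,\mathrm i\}$, such that refitting them in order maps $(x,0)$ to $(\zeta x,0)$. The multiplier $\zeta$ is continuous in $\theta$, and*
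$$\log\zeta=m\theta^2(e^{2\pi\mathrm i/m}-1)+O(\theta^4)$$
*with an absolute constant. A second such list has multiplier $\bar\zeta$.*

*Proof.* For $z\in\mathbb C$, let $a(z)=(-\bar z,1)/\sqrt{1+|z|^2}$. The vectors $a(z)$ and $\mathrm i\,a(z)$ are orthonormal over $\mathbb R$. Refitting both projects onto the complex line spanned by $(1,z)$. This projection maps $x(1,z')$ to $x\frac{1+z'\bar z}{1+|z|^2}(1,z)$.

Put $z_l=\theta(e^{-2\pi\mathrm il/m}-1)$, and list the pairs for $z_1,\dots,z_m$. Since $z_0=z_m=0$,
$$\zeta=\prod_{l=1}^m\Big(1+\frac{(z_{l-1}-z_l)\bar z_l}{1+|z_l|^2}\Big).$$
Each numerator has modulus at most $4\pi\theta^2/m$. Hence $\log\zeta=\sum_l(z_{l-1}-z_l)\bar z_l+O(\theta^4)$, and this sum equals $m\theta^2(e^{2\pi\mathrm i/m}-1)$. Using the points $\bar z_l$ gives the second list. ∎

**Lemma A.2 (Constants).** *For every $q\ge1$, there are $\gamma,\nu,\sigma,c\in(0,1)$ with $\sigma^2+c^2=1$ such that, writing $L=(\sigma^2+c^2\gamma^2)^{-q}$ and $\ell=L-\gamma\nu$,*
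$$\gamma^{2q+1}<\nu<\sigma<c,\qquad c^2<\nu,\qquad0<\ell<\sigma^2.$$

*Proof.* First take $\gamma^{2q+1}=\nu=\sigma=c=2^{-1/2}$. Two applications of the AM–GM inequality give
$$1<L<\gamma^{-q}=(\sqrt2\gamma)^{1/2}\le\tfrac12(1+\sqrt2\gamma)=\sigma^2+\gamma\nu.$$
So the second and third conditions hold strictly. They survive a small perturbation that keeps $\sigma^2+c^2=1$ and makes the first chain strict. ∎

**Lemma A.3 (One rehearsal phase).** *Condition on the history through the greedy step of round $n$. Let $F^{(i)}$ and $r^{(i)}$ be the state after $i$ random refits. Let $\Delta_n$ be the conditional expected decrease of the loss during the $M_n$ refits.*

*(a) With geometric length, $\mathbb E\sum_{i<M_n}\phi(F^{(i)})=m_n\,\mathbb E\,\phi(F_n)$ whenever $\phi(F_n)$ is integrable.*

*(b) For the squared loss, $\|r^{(0)}-\mathbb Er_n\|^2\le2\Delta_n$. With fixed length, also $\|\mathbb Er^{(i)}-\mathbb Er_n\|^2\le2\Delta_n$ for all $i\le m_n$.*

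*Proof.* Continue the refits indefinitely, independently of $M=M_n$. Part (a) follows from $\mathbb P(M>i)=m_n\mathbb P(M=i)$.

For (b), let $K=\mathbb E[g_J\otimes g_J]$, where $J$ is the sampled index. Then $0\preceq K\preceq I$ and $\bar r^{(i)}:=\mathbb Er^{(i)}=(I-K)^ir^{(0)}$. By Jensen's inequality and a geometric sum,
$$\Delta_n\ge\mathbb E\sum_{i<M}\langle r^{(i)},Kr^{(i)}\rangle\ge\mathbb E\sum_{i<M}\langle\bar r^{(i)},K\bar r^{(i)}\rangle\ge\tfrac12\,\mathbb E\big\langle r^{(0)},(I-(I-K)^{2M})r^{(0)}\big\rangle.$$
For $y\in[0,1]$ and $i\le M$, we have $(y^i-y^M)^2\le1-y^{2M}$. Applying this to the spectrum of $I-K$ proves the fixed-length claims. For geometric length, take $i=0$ and apply Jensen's inequality over $M$. ∎

**Lemma A.4 (Regularized distances).** *Assume the entropy condition of Theorem 5.4, and let $\lambda_n\ge n^{2\alpha}$. For any sequence of atoms, define*
$$\rho_n^2=\min_{z\in\mathbb R^n}\Big\{\Big\|g_{n+1}-\sum_{j\le n}z_jg_j\Big\|^2+\frac{1+\|z\|^2}{\lambda_n}\Big\}.$$
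*Then $\sum_{M\le n<2M}\rho_n^2\le C(A,\alpha)M^{1-2\alpha}$ for every integer $M\ge1$.*

*Proof.* Let $G$ be the Gram matrix of any $l$ atoms. Their symmetric convex hull has $l$-dimensional volume $2^l\sqrt{\det G}/l!$. It is covered by $2^l$ balls of radius $Al^{-1/2-\alpha}$, and the unit ball of $\mathbb R^l$ has volume at most $(2\pi e/l)^{l/2}$. Therefore $\det G\le(2\pi eA^2l^{-2\alpha})^l$.

Put $\mu=M^{-2\alpha}$. Form $\tilde g_j$ by adding to $g_j$ a component of length $\sqrt\mu$ in a new orthogonal direction, different for each $j$. For $n\ge M$, the number $\rho_n$ is at most the distance from $\tilde g_{n+1}$ to the span of its predecessors.

Let $I\subseteq[M,2M)$ have $l$ elements, and let $G_I$ be the Gram matrix of $(g_{n+1})_{n\in I}$. By Gram–Schmidt,
$$\prod_{n\in I}\rho_n^2\le\det(G_I+\mu\,\mathrm{Id})=\sum_{J\subseteq I}\mu^{l-|J|}\det G_J\le(Cl^{-2\alpha})^l.$$
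The last step uses $\mu\le l^{-2\alpha}$ and $(l/|J|)^{|J|}\le e^l$. So the $l$-th largest of these $\rho_n^2$ is at most $Cl^{-2\alpha}$. Summing over $l\le M$ proves the claim, since $2\alpha<1$. ∎

## B. Proof of Theorem 5.1

Fix the constants of Lemma A.2, and put $\beta=\sqrt{1-\gamma^2}$. The integer $k_0$ is taken sufficiently large in terms of $q$. In Sections B.1–B.5, constants in $O(\cdot)$ and $\asymp$ depend on $q$ but not on $k_0$.

### B.1 The instance

Let $H$ have the orthonormal basis $v,v'$, $(e_k)_{k\ge k_0}$, $(t_j,s_j)_{j\ge1}$. For a residual $r$, write $x=\sum_kx_ke_k$ for its component along the $e_k$, and $u$ for its component in $\mathrm{span}(v,v')$.

**Loops.** Identify $E_k=\mathrm{span}(e_k,e_{k+1})$ with $\mathbb C$ through $e_k=1$ and $e_{k+1}=\mathrm i$. Likewise put $v=1$ and $v'=\mathrm i$. Apply Lemma A.1 in $E_k\oplus\mathrm{span}(v,v')$ with $m=k^2$. By continuity, there is $\theta_k\asymp k^{-1}2^{-k}$ whose multiplier satisfies
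$$\arg\zeta_k=\frac{\pi}{12qk^24^k},\qquad\mu_k:=-2^{k+1}\log|\zeta_k|\asymp k^{-4}2^{-k}.\tag{4}$$

*Stage $k$* consists of $2^k$ loops with multiplier $\zeta_k$, followed by $2^k$ loops with multiplier $\bar\zeta_k$. Concatenating the stages gives unit vectors $a_1,a_2,\dots$. Those of stage $k$ have the form
$$a_j=\frac{v_j+\chi_j}{\sqrt{1+\|\chi_j\|^2}},\qquad v_j\in\{v,v'\},\quad\chi_j\in E_k,\quad\|\chi_j\|\le2\theta_k.$$

**Dictionary.** The atoms are $v$, $v'$ and, for each $j$, the *triple*
$$p_j=\gamma t_j+\beta s_j,\qquad b_j^+=ct_j+\sigma a_j,\qquad b_j^-=\sigma t_j-ca_j.$$
Every basis vector is a finite combination of atoms, and $\|t_j\|_1,\|s_j\|_1=O(1)$.

**Target.** Set $\tau_j=k^22^{-k}$ at the first index of each stage $k$, and interpolate geometrically between these indices. Then $\tau_j$ is strictly decreasing, and $\tau_j/\tau_{j+1}=1+O(1/k_0)$. Let $o_j=\beta t_j-\gamma s_j$, a unit vector orthogonal to $p_j$. Define
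$$f=2v+v'+e_{k_0}+\sum_j\tau_j\Big(\frac L\beta\,o_j-\nu p_j\Big).\tag{5}$$
Stage $k$ has $4k^22^k$ triples, so $\sum_j\tau_j^2=O(\sum_{k\ge k_0}k^62^{-k})$. Thus $\|f\|\le3$, and all residuals have norm at most $3$.

We first analyze the *scripted run*, which selects $v,v',p_1,b_1^+,b_1^-,p_2,\dots$ in this order. Section B.5 shows that it is the greedy run.

### B.2 One sweep

Call a triple *complete* once all three of its atoms are stored. The pair $b_j^\pm$ is an orthonormal basis of $\mathrm{span}(t_j,a_j)$. A complete triple therefore acts on $(x,u)$ exactly as a refit of $a_j$. Independently, it acts on $\mathrm{span}(t_j,s_j)$ by refitting $p_j$ and then zeroing the $t_j$-coordinate.

Consider a sweep during the three rounds of triple $j$, which belongs to stage $k$. Its complete part has the following effects, in order.

1. The atoms $v,v'$ set $u=0$.
2. Each earlier stage $l$ multiplies the $E_l$-component by $e^{-\mu_l}$ and leaves $u=0$.
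3. Each earlier loop of stage $k$ multiplies the $E_k$-component by $\zeta_k$ or $\bar\zeta_k$ and leaves $u=0$.
4. At most $2k^2$ vectors $a_i$ of the current loop are refitted.

Let $y=(x,0)$ be the input to item 4. Each projection $P$ in that item satisfies $\|Py-y\|\le6\theta_k$. Since $\|Py'-y\|\le\|y'-y\|+\|Py-y\|$, all intermediate vectors lie within $12k^2\theta_k=O(k2^{-k})$ of $y$. So each step has length $O(k2^{-k})$, and it changes $x$ by at most $2\theta_k$ times that length.

Consequently, item 4 changes $x$ by $O(k^24^{-k})$, within $E_k$. At its end,
$$\|u\|+|\langle a_j,r\rangle|=O(k2^{-k})=O(\tau_j/k_0).\tag{6}$$

### B.3 One triple

In this subsection, residuals are measured in units of $\tau_j$, and $\approx$ means equality up to $O(1/k_0)$. The plane $\mathrm{span}(t_j,s_j)$ is untouched before $p_j$ is selected.

**Round of $p_j$.** The component in this plane becomes $(L/\beta)o_j$, and the sweeps leave it unchanged.

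**Round of $b_j^+$.** Suppose that the component is $(z/\beta)o_j$ and that (6) holds. Refitting $b_j^+$ takes a step $\approx cz$ and gives
$$\langle r,t_j\rangle\approx\sigma^2z,\qquad\langle r,s_j\rangle=-\gamma z/\beta,\qquad u\approx-c\sigma z\,v_j.$$
The complete part of the next sweep restores (6). The refit of $p_j$ then gives the component $(z'/\beta)o_j$, where
$$z'\approx(\beta^2\sigma^2+\gamma^2)z=(\sigma^2+c^2\gamma^2)z.$$
We start with $z=L$. By the definition of $L$, the final refit of $b_j^+$ in the $q$-th sweep therefore has $z\approx1$.

**Round of $b_j^-$.** The greedy step zeroes the $t_j$-coordinate, because $b_j^+$ was refitted immediately before it. Every later sweep multiplies the $s_j$-coordinate by exactly $\gamma^2$ and ends with $t_j$-coordinate zero.

Up to $O(1/k_0)$, we obtain the following values.

| Moment | $\langle r,t_j\rangle$ | $\langle r,p_j\rangle$ | $u$ |
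|---|---|---|---|
| Before selecting $p_j$ | $\ell$ (exact) | $-\nu$ (exact) | $0$ |
| Before selecting $b_j^+$ | $L$ | $0$ | $0$ |
| Before selecting $b_j^-$ | $\sigma^2$ | $-\gamma c^2$ | $-c\sigma v_j$ |
| After the three rounds | $0$ (exact) | $-\gamma^{2q+1}$ | $0$ |

In the original units, each refit of $b_j^\pm$ outside a complete triple has length $O(\tau_j)$. It changes $x$ by $O(\tau_j\theta_k)=O(k4^{-k})$, within $E_k$. There are at most two such refits per sweep.

### B.4 The residual stays large

Storing one loop of stage $k$ takes $6qk^2$ sweeps. The whole stage takes $S_k=12qk^22^k$ sweeps.

Suppose that $i$ loops of this stage precede the current one. By Sections B.2 and B.3, a sweep, together with any greedy step just before it, rotates the $E_k$-component through the angle $\min(i,2^{k+1}-i)\arg\zeta_k$. The additive error is
$$O(\mu_{k-1}+\mu_k+k^24^{-k})=O(k^{-4}2^{-k}),$$
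where $\mu_{k_0-1}=0$. By (4), the total angle over the stage is
$$6qk^2\arg\zeta_k\sum_{i=0}^{2^{k+1}-1}\min(i,2^{k+1}-i)=6qk^24^k\arg\zeta_k=\frac\pi2.$$

Rotations preserve the norms of errors, so the total error is $O(S_kk^{-4}2^{-k})=O(k^{-2})$. Hence $x_{k+1}$ at the end of stage $k$ equals $x_k$ at its start, up to $O(k^{-2})$.

Initially $x_{k_0}=1$. At the end of every stage $k$ we therefore have
$$x_{k+1}\ge1-O(1/k_0)\ge1/2.\tag{7}$$
Residual norms are nonincreasing, so $\|r_n\|\ge1/2$ for every $n$.

### B.5 The scripted run is greedy

In the first round, $v$ has correlation $2$, the atom $v'$ has correlation $1$, and every other atom has absolute correlation at most $2c+O(1/k_0)$. In the second round, $v'$ has correlation $1$, and every other atom has at most $c+O(1/k_0)$. So $v$ and $v'$ are selected first.

Now consider a selection for triple $j$ in stage $k$. We claim that
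$$|\langle\chi_i,x\rangle|=O(k2^{-k})\qquad\text{for every }i.\tag{8}$$
If $i$ belongs to a stage $l\ge k-2$, this follows from $\theta_l=O(\theta_k)$. If $l\le k-3$, every sweep of stage $k-1$ multiplied $x_l$ and $x_{l+1}$ by factors in $[0,e^{-\mu_l}]$, and later sweeps did not enlarge them. Therefore
$$|\langle\chi_i,x\rangle|\le6\theta_le^{-\mu_lS_{k-1}}\le\frac{6\theta_l}{\mu_lS_{k-1}}=O\Big(\frac{l^3}{k^22^k}\Big),$$
which proves (8).

Return to units of $\tau_j$. By (8), $\langle a_i,r\rangle\approx\langle v_i,u\rangle$ uniformly in $i$. The other triples satisfy the following.

- For $i>j$, we have $\langle r,t_i\rangle\in[0,\ell]$ and, exactly, $|\langle r,p_i\rangle|=\nu\tau_i/\tau_j<\nu$.
- For $i<j$, we have $\langle r,t_i\rangle=0$. The correlation with $p_i$ has shrunk by $\gamma^2$ in each of at least $j-1-i$ sweeps since the rounds of triple $i$ ended. Consecutive ratios of the $\tau$'s are $1+O(1/k_0)\le\gamma^{-2}$. Thus $|\langle r,p_i\rangle|\le\gamma^{2q+1}+O(1/k_0)<\nu$.

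So every $p_i$ with $i\ne j$ has absolute correlation strictly below $\nu$. For the remaining atoms, the table in Section B.3 gives the following absolute correlations, up to $O(1/k_0)$.

| Scripted atom | Its correlation | Bound for the remaining atoms |
|---|---|---|
| $p_j$ | $\nu$ (exact) | $c\ell$ |
| $b_j^+$ | $cL$ | $\max\{\sigma L,\ c\ell\}$ |
| $b_j^-$ | $\sigma^3+c^2\sigma=\sigma$ | $\max\{\sigma(\ell+c^2),\ c\sigma^2,\ \gamma c^2\}$ |

By Lemma A.2, each middle entry exceeds the entry to its right by a positive constant. Also, $cL$ and $\sigma$ exceed $\nu$. For large $k_0$, the scripted atom is therefore the unique maximizer. This proves part (a).

### B.6 Targets in the convex hull

Now fix $k_0$. Given $n\ge2$, let $K=\max\{k_0,\lceil\log_2n\rceil\}$. Define $f^{(K)}$ by keeping in the sum in (5) only the triples of stages at most $K$.

Through stage $K$, this changes only untouched coordinates, which become zero. The comparisons of Section B.5 remain valid, so the selections and (7) are unchanged. These stages last at least $n$ rounds, and hence $\|r_n\|\ge1/2$. On the other hand,
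$$\|f^{(K)}\|_1\le3+\|e_{k_0}\|_1+O\Big(\sum_{k\le K}k^22^k\cdot k^22^{-k}\Big)=O(K^5).$$
The algorithm is homogeneous in the target, so rescaling $f^{(K)}$ proves part (b). ∎

## C. Proofs of Theorems 5.2 and 6.1 and Corollary 5.3

We treat both theorems together, with $\mathcal L(F)=\|f-F\|^2$ in Theorem 5.2. Let $B=\|h\|_1<\infty$.

By (3), a refit with step $\delta=\langle g,r\rangle$ lowers $\mathcal L$ by at least $\delta^2$. Since $\mathcal L$ is bounded below, all correlations with atoms are bounded along the run, and the expectations below are finite. Convexity gives
$$2\langle F,r\rangle\le2\langle h,r\rangle-\big(\mathcal L(F)-\mathcal L(h)\big).\tag{9}$$

Immediately after the greedy step of round $n$, define
$$R_n=\mathbb E\,\mathcal L(F)-\mathcal L(h),\qquad V_n=\mathbb E\sum_{j\le n}\xi_j^2/w_j.$$
Rehearsal never increases the loss, so it suffices to bound $R_N$. Put $\epsilon_n=\langle g_n,r_{n-1}\rangle$ and $d_n=R_n-R_{n+1}$. Then
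$$d_n\ge\mathbb E\Delta_n+\mathbb E\epsilon_{n+1}^2.\tag{10}$$

**Drift of the coefficients.** A refit of $g_j$ changes $\sum_i\xi_i^2/w_i$ by $(2\xi_j\delta+\delta^2)/w_j$. In round $n$, index $j$ has probability $\lambda_nw_j/m_n$. The linear term therefore has conditional mean $(2\lambda_n/m_n)\langle F,r\rangle$. The quadratic terms, together with the next greedy step, contribute at most $d_n/w_{n+1}$ in expectation.

Define
$$T_n=\frac1{m_n}\mathbb E\sum_{i<M_n}\langle h,r^{(i)}\rangle.$$
The corresponding average of $\mathcal L(F^{(i)})-\mathcal L(h)$ is at least $R_{n+1}$. For fixed length this follows from monotonicity of the loss, and for geometric length from monotonicity and Lemma A.3(a). Thus (9) yields
$$V_{n+1}-V_n\le\tfrac12\Lambda_nd_n+\lambda_n(2T_n-R_{n+1}).\tag{11}$$

**Summation.** We have
$$\sum_{n<N}\lambda_nR_{n+1}=\Lambda_NR_N-\Lambda_1R_1+\sum_{n<N}\Lambda_nd_n.$$
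Applying (9) at $F=0$ gives $R_1\le2B|\epsilon_1|-\epsilon_1^2$. Also, $V_1=\epsilon_1^2/w_1\le\Lambda_1\epsilon_1^2/2$. Hence $V_1+\Lambda_1R_1\le2\Lambda_1B^2$. Summing (11) and using $V_N\ge0$, we obtain
$$\Lambda_NR_N+\tfrac12\sum_{n<N}\Lambda_nd_n\le2\Lambda_1B^2+2\sum_{n<N}\lambda_nT_n.\tag{12}$$

**Bounding $T_n$.** With geometric length, Lemma A.3(a) and the greedy rule give
$$T_n=\mathbb E\langle h,r_n\rangle\le B\,\mathbb E|\epsilon_{n+1}|.\tag{13}$$
With fixed length and squared loss, Lemma A.3(b) and $\|h\|\le B$ give
$$T_n\le B\,\mathbb E|\epsilon_{n+1}|+B\sqrt{2\,\mathbb E\Delta_n}.$$
In both cases, (10) and Cauchy–Schwarz imply $T_n\le B\sqrt{3d_n}$. Therefore
$$2\lambda_nT_n\le\tfrac12\Lambda_nd_n+6B^2\lambda_n^2/\Lambda_n.$$
Substituting this into (12) proves (2) and its version for general losses.

**The schedules.** For Corollary 5.3(a), take $\Lambda_n=n+1$ and use $\sum_{n<N}1/(n+1)\le\log N$.

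For (b), we have $32n^\eta\le\lambda_n\le33n^\eta$. Take $\Lambda_1=32$. Since $k^\eta\ge kn^{\eta-1}$ for $1\le k\le n$,
$$\Lambda_n\ge32n^{\eta-1}\Big(1+\frac{n(n-1)}2\Big)\ge8n^{1+\eta}\ge\frac2{w_{n+1}}.$$
So (2) applies, and its right side is at most
$$\frac{B^2}{N^{1+\eta}}\Big(8+103\sum_{n<N}n^{\eta-1}\Big).$$
The sum is at most $N^\eta/\eta$ for $\eta>0$, and at most $1+\log N$ for $\eta=0$.

Finally, comparators with $\|h\|_1<\infty$ are dense in $H$. For the squared loss, this gives $\mathbb E\|r_N\|^2\to0$ for every $f$. Since $\|r_N\|$ is nonincreasing, it tends to zero almost surely. ∎

## D. Proof of Theorem 5.4

Here $\lambda_n=n^\kappa$. Take $\Lambda_1=2$, so that $\Lambda_n\asymp n^{1+\kappa}$ and (12) and (13) apply. We improve the bound on $\mathbb E|\epsilon_{n+1}|$.

Let $Q_n=\lambda_n\sum_{j\le n}\langle g_j,r_n\rangle^2$. By Lemma A.3(a), its conditional mean after the greedy step of round $n$ equals the expected sum of squared rehearsal steps in that round. This mean is at most $\Delta_n$.

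Let $z$ attain the minimum defining $\rho_n$ in Lemma A.4, and put $\psi=g_{n+1}-\sum_jz_jg_j$. Let $r'=r_n-\epsilon_{n+1}g_{n+1}$ be the residual after the next greedy step. Let $\bar r$ be the conditional mean of $r_{n+1}$ at that moment. Then
$$\epsilon_{n+1}=\sum_{j\le n}z_j\langle g_j,r_n\rangle+\langle\psi,r_n-r'\rangle+\langle\psi,r'-\bar r\rangle+\langle\psi,\bar r\rangle.$$
We have $\|\psi\|\le\rho_n$ and $1+\|z\|^2\le\lambda_n\rho_n^2$. The four terms are therefore bounded in absolute value as follows.

1. The first is at most $\rho_n\sqrt{Q_n}$, by Cauchy–Schwarz.
2. The second is at most $\rho_n|\epsilon_{n+1}|$.
3. The third is at most $\rho_n\sqrt{2\Delta_{n+1}}$, by Lemma A.3(b).
4. The fourth is at most $\rho_n\sqrt{\Delta_{n+1}}$. Indeed, $|\langle\psi,r_{n+1}\rangle|\le\rho_n\sqrt{Q_{n+1}}$ because $\lambda_{n+1}\ge\lambda_n$, and we take the conditional mean.

By Cauchy–Schwarz, (10) and (13),
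$$T_n\le B\,(\mathbb E\rho_n^2)^{1/2}\big(2\sqrt{d_n}+3\sqrt{d_{n+1}}\big).$$
Consequently,
$$2\lambda_nT_n\le\tfrac14\Lambda_nd_n+\tfrac14\Lambda_{n+1}d_{n+1}+52B^2\frac{\lambda_n^2}{\Lambda_n}\mathbb E\rho_n^2.$$

For $N\ge2$, apply (12) with $N-1$ in place of $N$, and write $R_{N-1}=R_N+d_{N-1}$. All terms containing $d_n$ are absorbed by the left side, which leaves
$$\Lambda_{N-1}R_N\le4B^2+52B^2\sum_{n\le N-2}\frac{\lambda_n^2}{\Lambda_n}\mathbb E\rho_n^2.$$
We have $\lambda_n^2/\Lambda_n=O(n^{\kappa-1})$. By Lemma A.4, the dyadic block $[M,2M)$ contributes $O(M^{\kappa-2\alpha})$ to the sum. Since $\kappa>2\alpha$, the whole sum is $O(N^{\kappa-2\alpha})$.

Dividing by $\Lambda_{N-1}\asymp N^{1+\kappa}$ gives $R_N=O(B^2N^{-1-2\alpha})$. The case $N=1$ follows from $R_1\le B^2$. ∎
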